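# Two active bins suffice for resource augmented bounded space bin packing with repacking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider on-line bounded space bin packing in which items may be repacked within the active bins. The algorithm has bins of size $b\ge 1$ and is compared with an optimal offline packing into bins of size 1. The best possible asymptotic competitive ratio is the function $\rho(b)$ of Csirik and Woeginger. It was attained with three active bins by Galambos and Woeginger for $b=1$, and by Epstein and Kleiman for every $b\ge1$. We attain it with two active bins, and this number is the minimum for every $b\ge 1$. Our algorithm runs in polynomial time, moves every item at most twice, and uses at most $\lceil\rho(b)\cdot OPT\rceil$ bins. Once sizes are measured relative to its own bins, it does not depend on $b$. It also has the best possible asymptotic ratio among bounded space algorithms under every upper bound on the item sizes.

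## 1 Introduction

**Problem definition.** In on-line bin packing, the items of a list $L$ are revealed one by one, and each must be placed in a bin before the next is seen. No bin may be overfilled, and the cost is the number of non-empty bins. We identify an item with its size and a bin with its contents; items of equal size are still distinct. An algorithm uses *$K$-bounded space* if at most $K$ bins are *active* at any time. All its other non-empty bins are *closed* and never change again.

We work in the repacking model of Galambos and Woeginger [7] and of Epstein and Kleiman [5]. While handling a new item, the algorithm may close active bins, open new ones within the limit $K$, and redistribute the contents of the active bins among these bins. It may use the size of the new item in these decisions. An item is *moved* when a repacking changes its bin. There is no storage for earlier items outside the bins.

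**Resource augmentation and performance evaluation.** The on-line bins are $b\geq 1$ times as large as the offline bins. As in [5], we scale so that on-line bins have size 1, offline bins have size $1/b$, and items have sizes in $(0,1/b]$. Let $A(L)$ be the cost of an algorithm $A$, and let $OPT_{1/b}(L)$ be the optimal offline cost. The *asymptotic competitive ratio* of $A$ is
$$R_A^\infty(b)=\limsup_{N\to\infty}\ \sup\Big\{\frac{A(L)}{N}\ :\ OPT_{1/b}(L)=N\Big\}.$$
For $0<\alpha\le 1/b$, we write $R_A^\infty(b,\alpha)$ for the same quantity on lists whose items have size at most $\alpha$.

**Preliminaries.** The following sequences are due to Csirik and Woeginger [4]. Fix $b\ge1$, let $r_0=1/b$, and for $i\ge1$ let
$$t_i=\Big\lfloor \frac1{r_{i-1}}\Big\rfloor+1,\qquad r_i=r_{i-1}-\frac1{t_i}.$$
Then $t_i\ge2$ and
$$\frac1{t_i}<r_{i-1}\le\frac1{t_i-1}\le \frac 2{t_i}.\tag{1}$$
Hence $0<r_i\le r_{i-1}/2$, and so
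$$\sum_{i>p}\frac1{t_i}=r_p\qquad\text{for all }p\ge0.\tag{2}$$
Define
$$\rho(b)=\sum_{i\ge1}\frac1{t_i-1}.$$
The series converges by (1) and (2). The value $\rho(1)\approx1.69103$ is the harmonic constant $h_\infty$.

**Previous work.** For $b=1$ and without repacking, Lee and Lee [8] proved that bounded space algorithms cannot beat $h_\infty$, and that their Harmonic algorithms approach this value as the space grows. Woeginger [10] obtained faster convergence. Csirik and Johnson [3] showed that a version of Best Fit has ratio $1.7$ with two active bins. Csirik and Woeginger [4] identified $\rho(b)$ as the limiting ratio for general $b$. Next Fit, which has one active bin, was analyzed under resource augmentation by Boyar, Epstein and Levin [2].

The closest results to ours use repacking. Galambos and Woeginger [7] reached $h_\infty$ exactly with three active bins. Epstein and Kleiman [5] gave, for each $b\ge1$, an algorithm $\mathrm{RAR}_3(b)$ with three active bins and cost at most $\rho(b)\,OPT_{1/b}(L)+3$. Both papers note that the lower bound survives repacking. To our knowledge, it has remained open whether two active bins suffice, even for $b=1$. A related model, with one open bin and a separate buffer, was studied by Békési and Galambos [1].

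**Our results and organization of the paper.** We give a polynomial time algorithm, $\mathrm{HOLD}_2$, which repacks within two active bins and satisfies
$$\mathrm{HOLD}_2(L)\le\big\lceil\rho(b)\,OPT_{1/b}(L)\big\rceil$$
for every $b\ge1$ and every list with sizes in $(0,1/b]$. One active bin does not give ratio $\rho(b)$ for any $b$. This determines the space needed for the optimal ratio in the repacking model.

The algorithm improves on $\mathrm{RAR}_3(b)$ in two further ways. It moves each item at most twice in the whole run, whereas $\mathrm{RAR}_3(b)$ rebuilds its active bins after every arrival. It also has no parameters: the same algorithm minimizes $R_A^\infty(b,\alpha)$ among bounded space algorithms with repacking for all $b$ and $\alpha$.

The three-bin algorithms keep an empty bin ready for the next item and close only bins of weight at least 1, for a suitable weighting function. We give up both properties. Our main step describes the active items when a simple search finds no bin of weight at least 1. Such a set of items is so constrained that either the new item can be accommodated, or two bins of *total* weight at least 2 can be closed one after the other. Letting one bin pay for its neighbor, and writing a weight as size plus bonus, are familiar from analyses of First Fit and Best Fit (see [9]).

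Section 2 defines the weights and the algorithm. Section 3 proves its correctness. Section 4 determines its ratio and gives the lower bounds, which use standard constructions.

## 2 The algorithm HOLD$_2$

**Classification of the items.** An item $x$ has *class* $j$ if $x\in(\frac1{j+1},\frac1j]$, that is, if $j=\lfloor 1/x\rfloor$.

**Definition of the weights.** The *bonus* and the *weight* of an item $x$ of class $j$ are
$$\beta(x)=\frac1{j(j+1)},\qquad w(x)=x+\beta(x).$$
In [5], following [7, 10], this formula is used for the classes $t_i-1$ only. We use it for all classes, as Epstein and Levin [6] did for bin packing with conflicts.

For a set $X$ of items, $s(X)$, $\beta(X)$ and $w(X)$ denote its total size, bonus and weight. The set *fits* if $s(X)\le1$, and its *gap* is then $g(X)=1-s(X)$. As in [5, 7], a set is *good* if it fits and has weight at least 1. Thus a set that fits is good exactly when $\beta(X)\ge g(X)$.

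**Observation 1.** *Let $j$ and $h$ be positive integers.*

*(i) The functions $\beta$ and $w$ are nondecreasing.*

*(ii) If $x$ has class at most $j$, then $w(x)>1/j$ and $\beta(x)\ge x/(j+1)$.*

*(iii) If $x$ has class at least $j$, then $\beta(x)<x/j$.*

*(iv) If $x>2/(h+1)$, then $x$ has class at most $h/2$. Every item of class at most $h/2$ has bonus at least $\frac4{h(h+2)}$.*

**Proof.** Part (i) is immediate. An item of class $i$ satisfies $w(x)>\frac1{i+1}+\frac1{i(i+1)}=\frac1i$ and $\frac x{i+1}\le\beta(x)<\frac xi$. This gives (ii) and (iii). In (iv), the class $i$ satisfies $2i<h+1$, so $2i\le h$ by integrality. The bound on the bonus follows. □

**Lemma 2.** *A set $X$ of $m\ge1$ items with total size $\sigma$ satisfies $\beta(X)\ge\frac{\sigma^2}{m+\sigma}$. If $X$ fits and $g(X)\le\frac1{m+3}$, then $X$ is good.*

**Proof.** An item of class $j$ has $j\le1/x$, so $\beta(x)\ge \frac x{j+1}\ge\frac{x^2}{1+x}$. Summing and applying the Cauchy–Schwarz inequality proves the first assertion. Under the assumptions of the second,
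$$\beta(X)\ge\frac{(1-g(X))^2}{m+1}\ge\frac{1-2g(X)}{m+1}\ge g(X).\qquad\square$$

**Decomposition of a set of items.** Let $S$ be a set of items with $s(S)>1$, sorted as $a_1\ge a_2\ge\cdots$. Let $k\ge2$ be the least index with $a_1+\dots+a_k>1$, and put
$$P=\{a_1,\dots,a_{k-1}\},\qquad g=g(P).$$
Let $n$ be the number of items of $S$ larger than $g$. Since $a_k>g$, we have $n\ge k$. Put
$$Q=\{a_k,\dots,a_n\},\qquad q=|Q|=n-k+1,\qquad T=P\cup Q,\qquad F=S\setminus T.$$
Prefixes of these sets always refer to the sorted order, and may be empty. For $0\le i\le k$, let
$$C_i=\{a_1,\dots,a_i\}\cup\{a_{q+i},\dots,a_n\}.$$
This set consists of the $i$ largest and the $k-i$ smallest items of $T$. In particular, $C_k$ does not fit.

The set $S$ has one or two *candidates*:

- the set $P^*$, obtained by adding to $P$ the longest prefix of $F$ that fits with it;
- if $C_0$ fits, the set $C_i$ with the largest $i$ for which $C_i$ fits.

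**The repacking algorithm.** The active bins are a *holding bin* $H$, which is never closed, and an *exit bin* $E$. Both start empty. To *ship* means to close $E$ and then open an empty bin in its place. We write $S=H\cup E$ for the current contents of the active bins, excluding the new item $x$. The algorithm handles $x$ by the first rule that applies.

(1) If $w(S)+w(x)<1$, pack $x$ into $H$.

(2) If $s(E)+x\le1$, pack $x$ into $E$.

(3) Examine $E$, then $S$, and then, if $s(S)>1$, the candidates of $S$. If one of these sets is good, let $G$ be the first good one. Repack so that $E=G$ and $H=S\setminus G$, ship, and return to rule (1) with the same item $x$.

(4) Otherwise, use the decomposition of $S$.

  (4.1) If $x+a_1+\dots+a_q\le1$, move items from $E$ to $H$ so that $H$ consists of $F$ and exactly $k-1$ items of $T$. Pack $x$ into $E$.

  (4.2) If $x+a_1+\dots+a_q>1$, repack so that $E=P\cup F$ and $H=Q$, and ship. Let $Q'$ be the longest prefix of $Q$ that fits with $x$. Move $Q'$ to the new exit bin, pack $x$ there, and ship again.

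## 3 Proof of correctness

We first describe the sets $S$ that reach rule (4). We then show that the two bins closed in rule (4.2) have enough weight together.

**Theorem 3.** *Suppose that $s(S)>1$ and that no candidate of $S$ is good. Then:*

*(a) $k\ge3$ and $\frac1{k+2}<g<a_n\le a_{k-1}\le\frac1k$.*

*(b) $w(P\cup F)<1$.*

*(c) Every item of $S$ has class at least $(k+1)/2$. If $k=3$, then $a_n>1/4$.*

*(d) No $k$ items of $T$ fit together. Moreover, $a_q>1/k$ and $q\le k-2$.*

**Proof.** Since $P^*$ fits and is not good, its subset $P$ is not good either. We prove the four assertions in order.

**Claim 1.** *Assertion (a) holds.*

**Proof.** If $a_{k-1}>1/k$, then each of the $k-1$ items of $P$ has weight above $1/(k-1)$ by Observation 1(ii), and $P$ is good. Hence $a_{k-1}\le1/k$. The definition of $k$ gives $a_1>1/k$, so $k\ge3$. Lemma 2 with $m=k-1$ gives $g>1/(k+2)$. Finally, $g<a_n$ by the definition of $n$. □

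Let $\ell$ be the class of $a_n$. By (a), $\ell\in\{k,k+1\}$. Every item of $T$ has bonus at least $\frac1{\ell(\ell+1)}$, and
$$\beta(P)<g<a_n\le\frac1\ell.\tag{3}$$

**Claim 2.** *Assertion (b) holds.*

**Proof.** It suffices to show that $P^*=P\cup F$. Suppose not. The largest item $a_{n+1}$ of $F$ is at most $g$, so it belongs to $P^*$, and $g(P^*)\le g-a_{n+1}$. Some later item does not fit with $P^*$, so $g(P^*)<a_{n+1}$. Adding these inequalities gives $g(P^*)<g/2<1/(2k)$.

The set $P$ consists of the $k-1$ largest among $k$ items of total size above 1, so $s(P)>(k-1)/k$. The bound in Lemma 2 increases with $\sigma$. Since $k\ge3$,
$$\beta(P^*)\ge\beta(P)\ge\frac{k-1}{k(k+1)}\ge\frac1{2k}.$$
Thus $P^*$ is good, a contradiction. □

**Claim 3.** *Assertion (c) holds.*

**Proof.** Suppose that $a_1$ has class at most $k/2$. By Observation 1(iv),
$$\beta(P)\ge\frac4{k(k+2)}+\frac{k-2}{\ell(\ell+1)}.$$
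The first term is at least $\frac3{\ell(\ell+1)}$ if $\ell=k$, and at least $\frac4{\ell(\ell+1)}$ if $\ell=k+1$. In both cases $\beta(P)\ge1/\ell$, contrary to (3). So $a_1$, and hence every item, has class at least $(k+1)/2$. In particular,
$$a_1\le\frac2{k+1}.\tag{4}$$

If $k=3$, then $1/3<a_1\le1/2$ and $a_1+2a_2>1$, so $a_2>1/4$. Now (3) gives $a_n>\beta(P)\ge\frac16+\frac1{12}=\frac14$. □

**Claim 4.** *Assertion (d) holds.*

**Proof.** The $k$ smallest items of $T$ form the set $C_0=\{a_q,\dots,a_n\}$. Suppose that it fits. Then $C_0\ne C_k$, so $q\ge2$. Let $C_i$ be the second candidate, where $0\le i<k$.

If $\ell=k$, each of the $k$ items of $C_i$ has weight above $1/k$, and $C_i$ is good. Hence $\ell=k+1$, and (c) implies $k\ge4$.

Since $C_i$ is not good, $g(C_i)>\beta(C_i)\ge\frac k{(k+1)(k+2)}$. The set $C_{i+1}$ arises from $C_i$ by replacing $a_{q+i}$ with $a_{i+1}$, and it does not fit. Therefore
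$$a_{i+1}>a_{q+i}+\frac k{(k+1)(k+2)}.\tag{5}$$
We show that $\beta(P)\ge1/(k+1)$, which contradicts (3).

⋄ *The case $i\ge1$.* By (5) and (a),
$$a_1\ge a_2\ge a_{i+1}>\frac{2k+1}{(k+1)(k+2)}\ge\frac2{k+3}.$$
Apply Observation 1(iv) with $h=k+2$ to $a_1$ and $a_2$. Since $8(k+1)\ge5(k+4)$ for $k\ge4$, we get
$$\beta(P)\ge\frac8{(k+2)(k+4)}+\frac{k-3}{(k+1)(k+2)}\ge\frac{5+(k-3)}{(k+1)(k+2)}=\frac1{k+1}.$$

⋄ *The case $i=0$.* The set $C_1$ does not fit. By (4), its $k-1$ items $a_{q+1},\dots,a_n$ have total size above $\frac{k-1}{k+1}$, so $a_{q+1}>\frac1{k+1}$. As $q\ge2$, each of $a_2$, $a_3$ and $a_q$ exceeds $\frac1{k+1}$. Now (5) gives
$$a_1>\frac1{k+1}+\frac k{(k+1)(k+2)}=\frac2{k+2}.$$
Apply Observation 1(iv) with $h=k+1$ to $a_1$. The items $a_2,a_3$ lie in $P$ and have class at most $k$, and $P$ has $k-4$ further items. Hence
$$\beta(P)\ge\frac1{k+1}\Big(\frac4{k+3}+\frac2k+\frac{k-4}{k+2}\Big)\ge\frac1{k+1},$$
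where we used $\frac4{k+3}+\frac2k=\frac{6(k+1)}{k(k+3)}\ge\frac6{k+2}$.

Both cases are impossible. So $C_0$ does not fit, and neither does any other set of $k$ items of $T$. The largest item of $C_0$ therefore satisfies $a_q>1/k\ge a_{k-1}$, which forces $q\le k-2$. □

This completes the proof of Theorem 3. □

**Lemma 4.** *Let $S$ satisfy the assumptions of Theorem 3, and let $x\le1$ be a further item with $x+a_1+\dots+a_q>1$. Let $Q'$ be the longest prefix of $Q$ that fits with $x$. Then the set $U=P\cup Q'\cup\{x\}$ has weight greater than 2.*

**Proof.** We distinguish two cases.

⋄ *The case $Q'\ne Q$.* Let $p=|Q'|\le q-1$, and let $\lambda$ be the class of $a_{k+p}$, the first item of $Q\setminus Q'$. By Theorem 3(a), $\lambda\in\{k,k+1\}$. This item fits neither with $P$ nor with $Q'\cup\{x\}$, so $s(U)>2-2/\lambda$. It remains to prove that $\beta(U)\ge2/\lambda$.

Put $d=k-1-p$. By Theorem 3(d), $d\ge k-q\ge2$. The items of $Q$ are at most $1/k$, and the first $p+1$ of them do not fit with $x$. Hence $x>1-\frac{p+1}k=\frac dk$. The class $j$ of $x$ thus satisfies $jd<k$, and so $jd\le k-1$. It follows that
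$$\beta(x)=\frac1j\cdot\frac1{j+1}\ge\frac d{k-1}\cdot\frac2{k+1}.$$
Since $p+1\le q$, the $k-d$ items $a_1,\dots,a_{p+1}$ exceed $1/k$. Together with $x$, they have bonus at least
$$\frac{k-d}{k(k-1)}+\frac{2d}{k^2-1}=\frac1{k-1}+\frac d{k(k+1)}>\frac{k+4}{k(k+1)}.$$
Here we used $d\ge2$ and $\frac1{k-1}>\frac{k+2}{k(k+1)}$. The other $k-2$ items of $U$ have class at most $\lambda$, so
$$\beta(U)>\frac{k+4}{k(k+1)}+\frac{k-2}{\lambda(\lambda+1)}.$$
For $\lambda=k$, the right side equals $\frac2k$. For $\lambda=k+1$, it equals $\frac1{k+1}\big(2+\frac4k-\frac4{k+2}\big)>\frac2{k+1}$.

⋄ *The case $Q'=Q$.* The set $X=\{x,a_1,\dots,a_q\}$ has size above 1 by assumption. So does $C_0=\{a_q,\dots,a_n\}$, by Theorem 3(d). Their union is $U$, and their only common item is $a_q$. If $j$ denotes the class of $a_q$, then
$$s(U)>2-a_q\ge2-\frac1j.$$
It remains to prove that $\beta(U)\ge1/j$.

By Theorem 3(c), $j\ge(k+1)/2$. By Theorem 3(a) and $q\le k-2$,
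$$x>1-(a_1+\dots+a_q)\ge g+a_{k-1}>\frac2{k+2}.$$
Observation 1(iv) shows that $x$ has class at most $(k+1)/2\le j$. So all items of $X$ have class at most $j$, and Observation 1(ii) gives $\beta(X)>\frac1{j+1}$.

The set $Y=U\setminus X$ consists of $k-1$ items of $T$, each of class at most $k+1$. We check that $\beta(Y)\ge\frac1{j(j+1)}$.

- If $k\ge5$, then $\beta(Y)\ge\frac{k-1}{(k+1)(k+2)}\ge\frac4{(k+1)(k+3)}\ge\frac1{j(j+1)}$.
- If $k=4$, then $j\ge3$ and $\beta(Y)\ge\frac3{30}>\frac1{12}$.
- If $k=3$, then $j\ge2$. Both items of $Y$ exceed $1/4$ by Theorem 3(c), so $\beta(Y)\ge\frac2{12}=\frac16$.

Therefore $\beta(U)>\frac1{j+1}+\frac1{j(j+1)}=\frac1j$. □

**Theorem 5.** *On every list $L$ with sizes in $(0,1]$, the algorithm $\mathrm{HOLD}_2$ is well defined, has at most two active bins, and moves each item at most twice. It runs in polynomial time and satisfies*
$$\mathrm{HOLD}_2(L)\le w(L)+1.$$

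**Proof.** We show that each rule can be executed and preserves the following invariants, which hold at the start.

(I1) $w(H)<1$.

(I2) If $E$ is non-empty, then $w(H\cup E)\ge1$.

(I3) The total weight of the closed bins is at least their number.

We use throughout that a set of weight below 1 fits.

Rule (1) applies only when $E$ is empty, by (I2), and it preserves all three invariants. Rule (2) is reached only when $w(S)+w(x)\ge1$, so it preserves them too.

Rule (3) closes a good set and leaves $E$ empty, so (I2) and (I3) hold afterwards. If $G=E$, then $H$ does not change. Otherwise $E$ was not good, so $w(S)<2$ by (I1). Then $w(S\setminus G)<1$, so the repacking is feasible and (I1) holds. Since $E$ is now empty, $x$ is next packed by rule (1) or (2).

Suppose that rule (4) is reached. The bin $E$ is non-empty because $x$ does not fit there, so $w(S)\ge1$ by (I2). As $S$ is not good, $s(S)>1$. Thus the decomposition is defined and Theorem 3 applies.

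In rule (4.1), $H$ initially holds at most $k-1$ items of $T$, by Theorem 3(d). The required contents can therefore be reached by moves from $E$ to $H$ alone. Afterwards $w(H)\le w(P\cup F)<1$, by Observation 1(i) and Theorem 3(b). The bin $E$ keeps exactly $q$ items of $T$. Their total size is at most $a_1+\dots+a_q$, so $x$ fits there. No bin is closed, and all invariants hold.

In rule (4.2), Theorem 3(b) and (d) give $w(Q)\le w(P)\le w(P\cup F)<1$. So the first repacking is feasible and (I1) holds. The set $Q'\cup\{x\}$ fits by definition. The two closed bins have total weight above 2 by Lemma 4, so (I3) holds when the rule is complete. So does (I2), since $E$ is empty.

A bin is opened only after the exit bin has been closed, so at most two bins are ever active. An item moved from $H$ to $E$ is shipped before any further repacking. Each item therefore makes at most one move from $E$ to $H$ and at most one move from $H$ to $E$. Handling an item requires at most one sorting of $S$ and a linear number of further arithmetic operations.

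Finally, suppose that $c$ bins have been closed when the list ends. If $E$ is empty, the cost is at most $c+1$, and $w(L)\ge c$ by (I3). Otherwise the cost is at most $c+2$, and $w(L)\ge c+1$ by (I2) and (I3). □

**Remark.** Rule (4.2) repacks twice, but one repacking per arrival is enough. After the first shipment, pack $x$ into the empty exit bin, and postpone the move of $Q'$ and the second shipment until the next item arrives. That item then finds $E$ empty and needs no other repacking. If the list ends first, the last three bins have total weight above 2 by Lemma 4, so the bound of Theorem 5 still holds.

## 4 The asymptotic competitive ratio of HOLD$_2$

For $b\ge1$ and $0<\alpha\le1/b$, define
$$\rho(b,\alpha)=\sup\{w(X)\ :\ X\text{ is a finite set of items of size at most }\alpha,\ s(X)\le1/b\}.$$
The next lemma relates this quantity to $\rho(b)$. Its upper bound follows the argument of [5, Theorem 9].

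**Lemma 6.** *For every $b\ge1$, each finite set $X$ with $s(X)\le1/b$ satisfies $w(X)<\rho(b)$. Moreover, $\rho(b,1/b)=\rho(b)$.*

**Proof.** Let $x_1\ge\dots\ge x_m$ be the items of $X$. Let $p\in\{0,\dots,m\}$ be maximal such that $x_i>1/t_i$ for all $i\le p$. By (1),
$$x_i+\dots+x_m\le r_{i-1}\le\frac1{t_i-1}\qquad\text{for }1\le i\le p+1.$$
So $x_i$ has class $t_i-1$ for $i\le p$. The remaining items have class at least $t_{p+1}$. By Observation 1(iii), their total bonus is at most $\frac1{t_{p+1}(t_{p+1}-1)}$. Using (2),
$$w(X)\le\frac1b+\sum_{i=1}^{p+1}\frac1{t_i(t_i-1)}<\sum_{i\ge1}\Big(\frac1{t_i}+\frac1{t_i(t_i-1)}\Big)=\rho(b).$$

Conversely, for any $p\ge1$, the items $\frac1{t_i}+\frac{r_p}p$ with $1\le i\le p$ have total size $1/b$. By Observation 1(ii), their weight exceeds $\sum_{i\le p}\frac1{t_i-1}$, which tends to $\rho(b)$. □

For $\alpha=1/b$, the following lower bound is the one in [4, 5]. The proof for general $\alpha$ uses the same method of presenting equal items in batches, which goes back to [8].

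**Theorem 7.** *Let $b\ge1$ and $0<\alpha\le1/b$. Every on-line bounded space algorithm $A$ with repacking within its active bins satisfies $R_A^\infty(b,\alpha)\ge\rho(b,\alpha)$.*

**Proof.** Let $A$ use $K$-bounded space. Fix a non-empty set $X=\{x_1,\dots,x_m\}$ as in the definition of $\rho(b,\alpha)$, and let $j_i$ be the class of $x_i$. Choose an integer $M$ so large that $y_i=\frac1{j_i+1}+\frac1M\le x_i$ for all $i$. Put $d_i=\lfloor M(x_i-y_i)\rfloor$.

The list $L_N$ has $m+1$ batches. For $i\le m$, batch $i$ consists of $N$ items of size $y_i$. The last batch consists of $N\sum_i d_i$ items of size $1/M$. All sizes are at most $\alpha$. Since $y_i+d_i/M\le x_i$, we have $OPT_{1/b}(L_N)\le N$. The optimum tends to infinity with $N$.

When batch $i\le m$ ends, its items occupy at least $N/j_i$ bins. When the last batch ends, its items occupy at least $N\sum_i d_i/M$ bins. In each case, all but at most $K$ of these bins were closed during that batch. Hence
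$$A(L_N)\ge N\sum_{i=1}^m\Big(\frac1{j_i}+\frac{d_i}M\Big)-(m+1)K\ge N\Big(w(X)-\frac{2m}M\Big)-(m+1)K.$$
Let $N\to\infty$, then let $M\to\infty$, and take the supremum over $X$. □

We next exclude a single active bin. The exact ratio of Next Fit is given in [2]; we include a direct proof of the strict inequality needed here.

**Theorem 8.** *For every $b\ge1$, every on-line algorithm $A$ with one active bin satisfies $R_A^\infty(b)>\rho(b)$.*

**Proof.** With one active bin, repacking has no effect, and each bin holds consecutive items of the list. For $i\ge2$ we have $1/t_i<r_1\le1/2$. By (2),
$$\sum_{i\ge2}\frac1{t_i-1}=\sum_{i\ge2}\frac{1/t_i}{1-1/t_i}<\frac{r_1}{1-r_1}.$$
We can therefore choose $0<y<r_1$ with
$$\frac y{1-y}+\frac1{t_1-1}>\rho(b).\tag{6}$$

For a positive integer $M$, let $D=\lfloor M(1-2y)/y\rfloor+1$. A *block* is an item of size $y$ followed by $D$ items of size $y/M$. Consider the list made of $NM$ blocks followed by $N(M+D)$ *final* items of size $1/b-y$. An offline bin can hold a final item together with either one item of size $y$ or $M$ items of size $y/M$. So the optimum is at most $N(M+D)$, and it tends to infinity with $N$.

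Since $2y+Dy/M>1$, the algorithm puts the first items of the blocks into $NM$ distinct bins. Since $1/b-y>1/t_1$, each of its bins holds at most $t_1-1$ final items. At most one bin contains both a block item and a final item. The cost is thus at least
$$NM+\frac{N(M+D)}{t_1-1}-1.$$
Letting $N\to\infty$ gives $R_A^\infty(b)\ge\frac M{M+D}+\frac1{t_1-1}$. As $M\to\infty$, this bound tends to the left side of (6). □

**Theorem 9.** *The polynomial time algorithm $\mathrm{HOLD}_2$ uses two active bins, moves each item at most twice, and has the following properties for every $b\ge1$.*

*(i) Every list $L$ with sizes in $(0,1/b]$ satisfies $\mathrm{HOLD}_2(L)\le\lceil\rho(b)\,OPT_{1/b}(L)\rceil$.*

*(ii) Its asymptotic competitive ratio is exactly $\rho(b)$. On items of size at most $\alpha$, where $0<\alpha\le1/b$, the ratio is exactly $\rho(b,\alpha)$. Both values are best possible for on-line bounded space algorithms with repacking within the active bins.*

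*Moreover, for every $b\geq 1$, two is the least number of active bins with which the ratio $\rho(b)$ can be attained in this model.*

**Proof.** The bounds on time, space and moves are in Theorem 5. For a non-empty list, apply Lemma 6 to each bin of an optimal packing. Together with Theorem 5, this gives
$$\mathrm{HOLD}_2(L)\le w(L)+1<\rho(b)\,OPT_{1/b}(L)+1.$$
The cost is an integer, so (i) follows.

If all sizes are at most $\alpha$, then $w(L)\le\rho(b,\alpha)\,OPT_{1/b}(L)$ by definition. Theorems 5 and 7 show that the ratio on such lists equals $\rho(b,\alpha)$ and is best possible. Taking $\alpha=1/b$ and using Lemma 6 completes (ii). The last assertion follows from (ii) and Theorem 8. □
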